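# 1 Limits of Pre-Image Algorithms for Local String Kernels

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

Many prediction tasks in text, speech and biology have strings as outputs. Cortes, Mohri and Weston (2007) solve such tasks in two steps. They predict the feature vector of the output by regression, and then compute a *pre-image*, that is, a string whose features match the prediction. For $n$-gram kernels, the second step reduces to finding an Euler circuit. They leave open what other efficient pre-image algorithms exist for strings.

The regression step works with any output kernel, so one would like to use features richer than contiguous $n$-grams, such as skip-grams, spaced seeds or subsequences with bounded gaps. When no pre-image algorithm is available, the usual substitute is to return the training output closest to the prediction (Weston et al., 2002).

This chapter determines how far the Euler circuit method can be extended among *local kernels*, whose features are positively weighted counts of possibly gapped patterns of bounded span. The kernel is fixed and the alphabet is part of the input. Strings are read cyclically, as in the Euler circuit formulation. Assuming $\mathrm P\ne\mathrm{NP}$, we prove the following.

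- Exact pre-images can be computed in polynomial time if and only if the kernel counts the contiguous $n$-grams that fill its whole span. Thus, Euler circuits already solve every tractable case.
- The remaining kernels are either dilations of these or *gapped*. For every gapped kernel, every polynomial-time decoder has worst-case squared error at least linear in the length of the string, even when the regression is exact.
- For every gapped kernel, no polynomial-time decoder can be guaranteed to improve on the closest training output by any amount. This holds when the prediction is the mean of $m$ training outputs, all at distance at least $1$ from it, while some string is at squared distance $O(1/m)$. It follows that the factor $2$ achieved by the best training output is the optimal approximation ratio for the mean string.

The linear error bound and the optimality of the factor $2$ also hold for strings read without wrapping around. The closest earlier result is the NP-hardness of exact reconstruction from windowed co-occurrence counts (Khalife et al., 2024), which concerns one family of gapped kernels.

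Section 1.2 defines the kernels. Section 1.3 treats contiguous and dilated kernels. Section 1.4 gives a single construction valid for all gapped kernels, and Section 1.5 derives the lower bounds from it. Section 1.6 discusses earlier work.

## 1.2 General Formulation

A *shape* is a finite set of integers $S=\{s_1<\dots<s_k\}$ with $s_1=0$. For a string $y$ over an alphabet $Y$ and a pattern $u\in Y^k$, let

$$N_S(y)(u)=\big|\{p\in\mathbb Z_{|y|}:\ y_{p+s_1}\cdots y_{p+s_k}=u\}\big|,\tag{1.1}$$

with all counts zero for the empty string. This is the convention of Figure 1.3 of Cortes et al. (2007), where $bcbca$ contains the bigram $ab$.

A *local kernel* is given by a nonempty finite list of *classes*. A class $t$ is a nonempty finite set of shapes of the same size, with positive integer weights $\lambda_{t,S}$. The feature map and the kernel are

$$\Phi(y)=\Big(\sum_{S\in t}\lambda_{t,S}N_S(y)\Big)_t,\qquad K(y,y')=\Phi(y)\cdot\Phi(y').\tag{1.2}$$

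Rational weights are covered by scaling, and a class may be repeated.

Let $r$ be the largest element of any shape, and $\Delta$ the set of positive differences between elements of a common shape. For $r\ge1$, the *period* is $\kappa=\gcd\Delta$. We call the kernel:

- *contiguous* if $\{0,1,\dots,r\}$ is one of its shapes;
- *dilated* if $\kappa\ge2$ and $\{0,\kappa,2\kappa,\dots,r\}$ is one of its shapes;
- *gapped* otherwise.

The following kernels are gapped:

- any single spaced seed that is not an arithmetic progression;
- ordered co-occurrence counts in a window of length at least three;
- the subsequence kernel of order $k\ge2$ with positive rational decay (Lodhi et al., 2002), truncated to a fixed window longer than $k$;
- the gapped $k$-mer kernel (Ghandi et al., 2014), with $k\ge2$ and a window longer than $k$.

Another example is the polynomial kernel of degree $d$ on $n$-grams in Equation 1.72 of Cortes et al. (2007), taken on one-hot symbols and without its constant term. Its expansion counts the patterns on all sets of at most $d$ positions of the window, so it is gapped when $2\le d<n$.

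The *exact pre-image problem* asks, given $Y$ and an integer vector $z$ written in unary, whether $z=\Phi(y)$ for some $y$. It is in NP, since $|y|\le\|z\|_1$. If $Y$ is also fixed, dynamic programming over count vectors solves it in polynomial time, so the alphabet must be allowed to grow.

Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the kernel. We write $\|\cdot\|$ for the Euclidean norm and note that $\|D\|_1\le\|D\|^2$ for every integer vector $D$. Let $\Phi^\circ$ denote the feature map that omits the occurrences wrapping around the end of the string. A cut affects only a bounded number of occurrences, so

$$\|\Phi(y)-\Phi^\circ(y)\|_1=O(1),\qquad\|\Phi(yy')-\Phi(y)-\Phi(y')\|_1=O(1).\tag{1.3}$$

## 1.3 Contiguous and Dilated Kernels

A nonnegative integer vector of $n$-gram counts defines a De Bruijn multigraph. It has a pre-image if and only if that graph is balanced and, apart from isolated vertices, connected. The first proposition is the resulting algorithm of Cortes et al. (2007).

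**Proposition 1** *For a contiguous kernel, the exact pre-image problem is solvable in polynomial time. Given a vector $v$ at distance less than $1/2$ from some feature vector, a string minimizing $\|\Phi(y)-v\|$ can be found in polynomial time.*

**Proof** Let $n=r+1$. The shape $\{0,\dots,r\}$ is the only shape of size $n$, so it is alone in its class and $\Phi(y)$ determines the $n$-gram counts. These counts determine all the others by summation. It suffices to find an Euler circuit and check the string it spells. For the second statement, rounding $v$ gives the nearest integer vector, which by assumption is a feature vector. ■

**Proposition 2** *For every dilated kernel, the exact pre-image problem is NP-complete.*

**Proof** Let $n=r/\kappa+1$ and $S=\{0,\kappa,\dots,r\}$. As above, $\Phi$ and $N_S$ determine each other. A string of length $\kappa\Lambda$ is the interleaving of $\kappa$ strings of length $\Lambda$, and $N_S$ is the sum of their $n$-gram counts. The problem therefore includes that of splitting a De Bruijn graph with $\kappa\Lambda$ edges into $\kappa$ closed trails of length $\Lambda$.

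Any directed multigraph with integer edge lengths at least $n$ can be represented in this way. An edge of length $\ell$ from $u$ to $v$ becomes the path spelled by $u^{n-1}f_1\cdots f_{\ell-n+1}v^{n-1}$, where the $f_i$ are distinct new letters. These paths have $\ell$ edges and disjoint interiors. After multiplying all lengths by $n$, we may use any positive integer lengths given in unary.

Take a 3-SAT formula with $\nu$ variables and $\mu$ clauses, each on three distinct variables. Create vertices $v_0,\dots,v_\nu$. For each of the two literals of variable $i$, join $v_{i-1}$ to $v_i$ by a path of $\mu+1$ unit edges, with one interior vertex reserved for each clause. Put $\ell_0=\nu(\mu+1)$ and $\Lambda=\ell_0+(3\mu+1)(\ell_0+1)$. Add:

- for each clause, a directed triangle through its reserved vertices on its three literal paths, with edges of length $\ell_0+1$;
- two edges from $v_\nu$ to $v_0$, of lengths $\Lambda-\ell_0$ and $\ell_0+1$;
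- $\kappa-2$ isolated loops of length $\Lambda$.

The main component is balanced and has total length $2\Lambda$, so it must split into two trails. The trail containing the edge of length $\Lambda-\ell_0$ has only $\ell_0$ left. It therefore consists of that edge and one literal path per variable. Declare these literals false. The remaining edges form a balanced graph, which is connected exactly when every triangle meets the path of a true literal. Thus, the splitting exists if and only if the formula is satisfiable. ■

## 1.4 A General Construction for Gapped Kernels

In a gapped kernel, no shape sees a whole window of length $r+1$. Exchanging the continuations of two windows with the same interior changes the features, but several such exchanges can cancel each other. We build a disconnected family of cyclic strings that can be joined without changing the features only by solving a hard cancellation problem.

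### 1.4.1 Rectangle Systems

Let $e_a$ denote a coordinate vector. A *rectangle* is a matrix of the form

$$R=(e_{a^0}-e_{a^1})(e_{b^0}-e_{b^1})^\top.\tag{1.4}$$

A *system* $\mathcal R$ is a list of rectangles $R_1,\dots,R_s$, together with a nonempty proper subset $T\subset\{1,\dots,s\}$ of *marked* indices. It is *solvable* if $\sum_jx_jR_j=0$ for some $x\in\{0,1\}^s$ equal to $1$ on $T$. For $m\ge1$, its *defect* is

$$\operatorname{def}_m(\mathcal R)=\min\Big(\sum_{i\in\mathbb Z_m}\Big\|\sum_jx^i_jR_j\Big\|_1+\big|\{j\in T:\ x_j^i=0\text{ for all }i\}\big|\Big),\tag{1.5}$$

where the minimum is over $m$ vectors $x^i\in\{0,1\}^s$ and the norm is entrywise. *Disjoint copies* of a system use disjoint rows and columns.

Consider a finite set $U$, a family of subsets called *supply sets*, and a partition of $U$ into *demand sets*. All these sets have at least two elements and carry distinct names. Let $\epsilon_A=1$ for a supply set $A$ and $\epsilon_A=-1$ for a demand set. Order each $A$ cyclically and let $a^+$ be the successor of $a$ in $A$. Using a new row $*$ and a new column $\circ$, define for each $A$ and each $a\in A$ the rectangles

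$$R_{A,a}=\epsilon_A(e_a-e_{a^+})(e_a-e_A)^\top,\qquad R'_{A,a}=\epsilon_A(e_{a^+}-e_*)(e_a-e_\circ)^\top.\tag{1.6}$$

Mark one rectangle $R_{A,a}$ for each demand set $A$, and call the resulting system $\mathcal R$.

**Lemma 3**

*(a) If some supply sets form an exact cover of $U$, then $\mathcal R$ is solvable.*

*(b) If $U$ is the only demand set and there is no exact cover, then the union of $k$ disjoint copies of $\mathcal R$ has $\operatorname{def}_m\ge k$ for every $m$.*

*(c) If all sets have three elements and each element lies in at most $B_0$ supply sets, then some disjoint supply sets cover all but at most $3(2B_0+1)\operatorname{def}_1(\mathcal R)$ elements.*

**Proof** For every set $A$,

$$\sum_{a\in A}(R_{A,a}+R'_{A,a})=\epsilon_A\sum_{a\in A}(e_a-e_*)(e_a-e_\circ)^\top.\tag{1.7}$$

Choosing all rectangles of the demand sets and of the sets in an exact cover proves (a).

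Now take any $x\in\{0,1\}^s$, let $X=\sum_jx_jR_j$, and write $x_{A,a}$ for the coefficient of $R_{A,a}$. Call $A$ *selected* if all its $x_{A,a}$ equal $1$, and *split* if they are not all equal. If $A$ is split, column $A$ of $X$ is nonzero. Also,

$$X_{aa}=\sum_{A\ni a}\epsilon_Ax_{A,a}.\tag{1.8}$$

Call $a$ *bad* if $X_{aa}\ne0$, if it lies in a split set, or if the marked rectangle of its demand set has coefficient $0$. By Equation 1.8, every other element lies in exactly one selected supply set.

In case (b), it follows that $X\ne0$ whenever the marked rectangle is chosen. Each copy therefore contributes at least $1$ to Equation 1.5.

In case (c), take $x$ attaining $\operatorname{def}_1(\mathcal R)$. There are at most $3\operatorname{def}_1(\mathcal R)$ bad elements. The selected supply sets without bad elements are disjoint. Any element they miss is bad or shares a supply set with a bad element. ■

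### 1.4.2 Graph Associated to a System

Until Section 1.4.6, the kernel is gapped and has period $1$. In particular, $r\ge2$.

Choose a minimal set $Q\subseteq\{1,\dots,r-1\}$ such that no shape contains $Q\cup\{0,r\}$. It exists because the kernel is gapped, and it is nonempty because some shape contains $0$ and $r$. Fix $q\in Q$ and put $B=Q\setminus\{q\}$. By minimality, there is a shape $S_0$ with

$$B\cup\{0,r\}\subseteq S_0,\qquad q\notin S_0.\tag{1.9}$$

Write $1$ as a sum of $h$ terms $\pm d$ with $d\in\Delta$, and fix an integer $M>\max(7r,2hr^2)$.

Let $m\ge1$ and let $\mathcal R$ be a system in which $R_j$ has rows $a_j^0,a_j^1$ and columns $b_j^0,b_j^1$, as in Equation 1.4. A *switch* is a triple $\sigma=(i,j,\beta)$ with $i\in\mathbb Z_m$, $1\le j\le s$ and $\beta\in\{0,1\}^B$. Let $|\beta|\in\{0,1\}$ be the parity of $\beta$. For $c\in\{0,1\}$, put $\operatorname{home}(\sigma,c)=j$ if $j\in T$, $\beta=0$ and $c=1$, and $\operatorname{home}(\sigma,c)=0$ otherwise.

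A letter consists of a *layer* in $\mathbb Z_m$, a *phase* in $\mathbb Z_M$ and a *label*. For $c,c'\in\{0,1\}$, the *block* $w(\sigma,c,c')$ is a string of $M$ letters with positions numbered from $3r+1-M$ to $3r$. The letter at position $p$ has layer $i$, phase $p\bmod M$, and the following label.

| Positions | Label |
|---|---|
| $p<-2r$ (the *run*) | $\operatorname{home}(\sigma,c)$ |
| $-2r\le p<0$ (the *left arm*) | $(j,\beta,c)$ |
| $p=0$ | $a_j^c$ |
| $p=q$ | $j$ |
| $p\in B$ | $\beta_p$ |
| other $0<p<r$ | a fixed blank |
| $p=r$ | $b_j^{\,c'\oplus\lvert\beta\rvert}$ |
| $r<p\le3r$ (the *right arm*) | $(j,\beta,c')$ |

The run has length at least $2r$. The alphabet $Y$ consists of the letters appearing in blocks. The group $\mathbb Z_m$ acts freely on $Y$ by shifting layers.

Regard $w(\sigma,c,c')$ as an edge from the vertex $(i,\operatorname{home}(\sigma,c))$ to the vertex $(i+1,\operatorname{home}(\sigma,c'))$. A closed walk spells a cyclic string by concatenation of its blocks.

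A *configuration* $\xi$ assigns a bit to each switch. Its graph $H_\xi$ has the edges $w(\sigma,c,c\oplus\xi_\sigma)$ for all $\sigma$ and $c$. The degrees do not depend on $\xi$, and $H_\xi$ is balanced. The total length of its blocks is

$$L=2^{|B|+1}msM=\Theta(ms).\tag{1.10}$$

The graph $H_0$ has $|T|+1$ components. These are the *hub*, on the vertices $(i,0)$, and for each $j\in T$ a *track*, which is a cycle through the vertices $(i,j)$. Choose an Euler circuit of each component and call the strings they spell the *reference strings*. Let $z$ be the sum of their feature vectors.

### 1.4.3 Existence of a Pre-Image

An occurrence of a shape starting in a block ends in that block or in the next run, and the next run is determined by the head of the edge. Thus, the total count of $S$ over a decomposition of $H_\xi$ into closed walks does not depend on the decomposition. Denote it by $N_S[\xi]$. Shifting layers preserves $H_0$, so it also preserves $z$.

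Occurrences starting at a position $p<0$ depend only on $(\sigma,c)$, and those starting at $p>0$ depend only on $(\sigma,c')$. Their total is independent of $\xi$. The same holds at $p=0$ if $r\notin S$. If $r\in S$, then comparing the two ways of pairing $a_j^0,a_j^1$ with $b_j^0,b_j^1$ gives

$$N_S[0]-N_S[\xi]=\sum_{\sigma=(i,j,\beta)}\xi_\sigma(-1)^{|\beta|}\,R_j\otimes e_{u_S(\sigma)}.\tag{1.11}$$

Here a pattern starting at phase $0$ is indexed by its first label, its last label, and the tuple $u_S(\sigma)$ formed by the layer $i$ and the labels at $S\cap\{1,\dots,r-1\}$.

**Lemma 4** *If $\mathcal R$ is solvable, then $z=\Phi(y^*)$ for a string $y^*$ of length $L$.*

**Proof** Let $x$ be a solution and put $\xi_{(i,j,\beta)}=x_j$. A shape $S$ containing $r$ misses an element of $Q$. If it misses $q$, then $u_S(\sigma)$ is independent of $j$, and the sum over $j$ in Equation 1.11 vanishes. If it misses $p\in B$, then the terms differing only in $\beta_p$ cancel. Hence $N_S[\xi]=N_S[0]$ for every shape.

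Some rectangle is unmarked, so $H_\xi$ has an edge from $(i,0)$ to $(i+1,0)$ for every $i$. For $j\in T$ we have $x_j=1$, so there is an edge from $(i,j)$ to $(i+1,0)$. Thus $H_\xi$ is connected, and an Euler circuit spells $y^*$. ■

### 1.4.4 Separating the Shapes

For the converse, fix an arbitrary string $y$ over $Y$ and put $E=\|\Phi(y)-z\|_1+1$. A class may add up the counts of several shapes. We first show that the phases separate them.

**Lemma 5** *We have $\|N_S(y)-N_S[0]\|_1=O(E)$ for every shape $S$ of the kernel, for $S=\{0\}$, and for $S=\{0,d\}$ with $d\in\Delta$.*

**Proof** Let $\delta_d(p)$ be the phase of $y_{p+d}$ minus the phase of $y_p$, represented by an integer in $(-M/2,M/2]$. Fix a function $\varphi$ on these integers. Give each pattern $u$ the coefficient obtained by summing $\varphi$ over the phase differences of all pairs of its letters, later minus earlier. This defines a linear functional on feature space with bounded coefficients. Evaluating it at $\Phi(y)$ and at $z$ gives

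$$\sum_{d\in\Delta}\omega_d\sum_p\varphi(\delta_d(p))=L\sum_{d\in\Delta}\omega_d\,\varphi(d)+O(E),\tag{1.12}$$

where $\omega_d>0$ is the weighted number of pairs at distance $d$ in the shapes.

Taking $\varphi=1$ gives $|y|=L+O(E)$. Taking the indicator of the complement of $[1,r]$ shows that $\delta_d(p)\in[1,r]$ for all but $O(E)$ pairs $(p,d)$ with $d\in\Delta$.

We can go from $p$ to $p+1$ in $h$ steps $\pm d$. Hence $|\delta_1(p)|\le hr$ for all but $O(E)$ positions. Since $M>2hr^2$, it follows that $\delta_d(p)=\delta_1(p)+\dots+\delta_1(p+d-1)$ with $O(E)$ exceptions. Writing $A=\sum_p\delta_1(p)$, we obtain

$$\sum_p\delta_d(p)=dA+O(E)\qquad(d\in\Delta).\tag{1.13}$$

Equation 1.12 with $\varphi(v)=v$ now gives $A=L+O(E)$. With $\varphi(v)=v^2$, it gives

$$\sum_{d\in\Delta}\omega_d\sum_p(\delta_d(p)-d)^2=(L-2A+|y|)\sum_{d\in\Delta}\omega_dd^2+O(E)=O(E).\tag{1.14}$$

Thus $\delta_d(p)=d$ with $O(E)$ exceptions. Using the $h$ steps again, $\delta_1(p)=1$ with $O(E)$ exceptions.

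Say that a pattern *fits* $S$ if its phases, minus the first one, list the elements of $S$ in order. All occurrences of $S$ in the reference strings fit $S$, and so do all but $O(E)$ occurrences in $y$. Since $M>r$, a pattern fits at most one shape. For a class $t$ containing $S$, restrict $\Phi(y)-z$ to the coordinates of $t$ that fit $S$. The result is $\lambda_{t,S}(N_S(y)-N_S[0])$, up to an $\ell_1$ error $O(E)$. This proves the claim for the shapes of the kernel. The counts of $\{0\}$ and $\{0,d\}$ are marginals of these. ■

### 1.4.5 Decoding an Approximate Pre-Image

**Lemma 6** *We have $\operatorname{def}_m(\mathcal R)=O(E)$.*

**Proof** Call a letter *sound* if $y$ and the reference strings have the same counts of every pattern containing it, for the shapes $\{0\}$ and $\{0,d\}$, $d\in\Delta$. By Lemma 5, all but $O(E)$ letters are sound.

*Rigid factors.* Let $v=v_0v_1\cdots$ be a cyclic factor of a reference string, of length at least $2r$. Suppose that its letters are sound and that each occurs only once in the reference strings. We claim that $v$ occurs exactly once in $y$, preceded and followed by the same $r$ letters as in the reference string.

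Each $v_a$ has a unique position $\pi(a)$ in $y$, and its neighbors at distances $\pm d$, $d\in\Delta$, are its reference neighbors. Hence $\pi(a+d)=\pi(a)+d$ whenever both indices are in range. These steps connect all the indices. Indeed, steps of length $r$ join every index to its residue in $[0,r)$, every step $d\in\Delta$ is available from there, and $\Delta$ generates $\mathbb Z_r$. So $\pi(a)-a$ is constant. The neighbors at distance $r$ give the two contexts, which proves the claim.

*Reading the switches.* Every arm letter occurs once in the reference strings, as does every run letter on a track. Call a pair $(i,j)$ *intact* if the following letters are sound:

- the letter with layer $i$, phase $q$ and label $j$;
- the letters on the arms of all switches $(i,j,\beta)$;
- if $j\in T$, the run letters with layer $i$ and label $j$.

These lists are disjoint for different pairs, so all but $O(E)$ pairs are intact.

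Let $(i,j)$ be intact. The first letter in the list occurs exactly $2^{|B|+1}$ times in $y$. By the claim, each of the $2^{|B|+1}$ left arms is followed in $y$ by its reference letters at positions $0,\dots,r-1$. These include one of those occurrences, and distinct left arms give distinct occurrences. In the same way, each right arm is preceded by its reference letters at positions $1,\dots,r$.

Each occurrence therefore joins one left arm to one right arm. Both arms prescribe the letters at $B$, so they have the same $\beta$. Consequently, for each $\sigma=(i,j,\beta)$, there is a bit $\xi_\sigma$ such that $y$ contains positions $-2r,\dots,3r$ of both blocks $w(\sigma,c,c\oplus\xi_\sigma)$. Put $\xi_\sigma=0$ when $(i,j)$ is not intact, and define $x_j^i=\xi_{(i,j,0)}$.

*The rectangles nearly cancel.* By Lemma 5, $y$ has $L/M+O(E)$ letters of phase $0$. The blocks just found account for all but $O(E)$ of them, and for all but $O(E)$ edges of $H_\xi$. Thus $N_{S_0}(y)$ and $N_{S_0}[\xi]$ are at $\ell_1$ distance $O(E)$ on the patterns starting at phase $0$. By Lemma 5 again, the right-hand side of Equation 1.11 has $\ell_1$ norm $O(E)$ for $S=S_0$.

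By Equation 1.9, the tuple $u_{S_0}(\sigma)$ records exactly $i$ and $\beta$. Keeping the coordinates with $\beta=0$ gives

$$\sum_i\Big\|\sum_jx^i_jR_j\Big\|_1=O(E).\tag{1.15}$$

*Nearly all marked rectangles are chosen.* Let $j\in T$, and suppose that $(i,j)$ is intact and $x_j^i=0$ for every $i$. On track $j$, the factor formed by a right arm, the next run and the next left arm satisfies the hypotheses of the claim, so it occurs in $y$. Since $x_j^i=0$, each left arm of the track is joined in $y$ to the right arm of the track in the same layer.

Reading $y$ cyclically from one of these arms therefore follows the track forever, and $y$ contains only letters of the track. But $y$ also contains the left arm with $c=0$ of the switch $(0,j,0)$, which is not on the track. This is a contradiction.

Hence every marked $j$ that is never chosen belongs to a pair that is not intact. There are $O(E)$ such indices, which together with Equation 1.15 proves the lemma. ■

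### 1.4.6 Generalization to All Periods

**Proposition 7** *For every gapped kernel, of any period $\kappa$, there is a constant $C_1$ with the following property. Given a system $\mathcal R$ and $m\ge1$, one can construct in time polynomial in $s$ and $m$ an alphabet with a free action of $\mathbb Z_m$, an invariant integer vector $z$, a length $L=\Theta(ms)$ and a string $y^0$, such that:*

*(a) $\|\Phi(y^0)-z\|_1\le C_1|T|$;*

*(b) if $\mathcal R$ is the union of $\kappa$ disjoint copies of a solvable system, then $z$ has a pre-image of length $L$;*

*(c) $\operatorname{def}_m(\mathcal R)\le C_1(\|\Phi(y)-z\|_1+1)$ for every string $y$.*

**Proof** For $\kappa=1$, let $y^0$ be the concatenation of the reference strings, and apply Equation 1.3 and Lemmas 4 and 6.

For $\kappa>1$, divide all shapes by $\kappa$. This gives a gapped kernel of period $1$, with feature map $\Phi'$, to which we apply the construction. For a string $y$, let $y'$ be the concatenation of its $\kappa$ subsequences $y_cy_{c+\kappa}\cdots$, taken without wrapping around. The map $y\mapsto y'$ is a length-preserving bijection, and $\|\Phi(y)-\Phi'(y')\|_1=O(1)$ by Equation 1.3. This transfers (a) and (c).

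For (b), apply Lemma 4 to each of the $\kappa$ copies. We obtain $\kappa$ strings of length $L/\kappa$ whose images under $\Phi'$ add up to $z$. Their interleaving is a pre-image of $z$ under $\Phi$. ■

## 1.5 Lower Bounds for Pre-Images

### 1.5.1 Exact Regression

We use the theorem of Petrank (1994) on bounded three-dimensional matching. It gives constants $B_0$ and $c_0>0$ for which the following is NP-hard. The input is a family of triples on a set $U$, with $|U|$ divisible by $3$ and each element in at most $B_0$ triples. The task is to distinguish families containing an exact cover from those in which every disjoint subfamily misses at least $c_0|U|$ elements.

**Theorem 8** *For every gapped kernel there is $c>0$ such that, given $Y$, $z$ and $L$, it is NP-hard to distinguish the following two cases:*

- *$z=\Phi(y^*)$ for a string $y^*$ of length $L$;*
- *every string $y$ satisfies $\|\Phi(y)-z\|^2\ge\|\Phi(y)-z\|_1\ge cL$.*

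**Proof** Take the triples as supply sets and any partition of $U$ into triples as demand sets. Form $\kappa$ disjoint copies, and apply Proposition 7 to the associated system with $m=1$. Then $L=\Theta(|U|)$.

If there is an exact cover, Lemma 3(a) and Proposition 7(b) give a pre-image. In the other case, Lemma 3(c) gives $\operatorname{def}_1=\Omega(|U|)$. Proposition 7(c) then gives the stated bound as soon as $|U|$ exceeds a constant. ■

The order of the $\ell_1$ bound cannot be improved, since $\|z\|_1=O(L)$ and every string of length $L$ has error $O(L)$.

**Corollary 9** *The exact pre-image problem of a local kernel is in P if the kernel is contiguous, and is NP-complete otherwise.*

**Proof** Combine Propositions 1 and 2 with Theorem 8. ■

### 1.5.2 Optimality of the Training Outputs

A regression does not produce arbitrary vectors, but linear combinations of the features of known strings. One might hope that these strings help the decoder. Consider the simplest combination, the mean of $m$ training outputs, and its variance:

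$$\bar z=\frac1m\sum_{i=1}^m\Phi(y_i),\qquad V=\frac1m\sum_{i=1}^m\|\Phi(y_i)-\bar z\|^2.\tag{1.16}$$

For example, take the unigram input kernel and training inputs $a_1^m,\dots,a_m^m$ with distinct letters $a_i$. At the input $a_1\cdots a_m$, ridge regression predicts $m^2\bar z/(m^2+\gamma)$, which is $\bar z$ for $\gamma=0$.

Finding the best pre-image of $\bar z$ is the same as finding a *mean string*, that is, a minimizer of

$$F(y)=\frac1m\sum_{i=1}^m\|\Phi(y)-\Phi(y_i)\|^2=V+\|\Phi(y)-\bar z\|^2.\tag{1.17}$$

The average of the $F(y_i)$ is $2V$, and $F\ge V$. This is the standard proof that the best training output is within a factor $2$ of the optimum.

**Theorem 10** *For every gapped kernel there is a constant $C$ such that, for each fixed $m>C$, the following task has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. The input consists of an alphabet and strings $y_1,\dots,y_m$, with the promise that*

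$$\|\Phi(y_i)-\bar z\|^2=V\ge1\ \text{ for all }i,\qquad\min_y\|\Phi(y)-\bar z\|^2\le\frac Cm.\tag{1.18}$$

*The task is to find any string $y$ with $\|\Phi(y)-\bar z\|^2<V$.*

**Proof** We use such an algorithm to decide exact cover by triples. Form the system of Section 1.4.1 with the single demand set $U$. Take $k$ disjoint copies, where $k\ge3C_1$ is a fixed multiple of $\kappa$. Put $\rho=C_1k$ and $C=(\rho+1)^4$. These constants do not depend on $m$ or on the instance.

Apply Proposition 7 and write $D(y)=\Phi(y)-z$. Since $|T|=k$, we have $\|D(y^0)\|\le\rho$. If there is an exact cover, then $D(y^*)=0$ for some $y^*$. If there is none, Lemma 3(b) and Proposition 7(c) give $\|D(y)\|^2\ge k/C_1-1\ge2$ for every $y$.

The group $\mathbb Z_m$ permutes the feature coordinates in orbits of size $m$. Let $\Pi$ be the average over this action, which is the orthogonal projection onto the invariant vectors. For an integer vector $D$,

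$$\|\Pi D\|^2=\frac1m\sum_{\text{orbits }\mathcal O}\Big(\sum_{u\in\mathcal O}D_u\Big)^2\le\frac{\|D\|_1^2}{m}\le\frac{\|D\|^4}{m}.\tag{1.19}$$

Since $z$ is invariant, the $m$ images of a string $y$ under the group have mean feature vector $z+\Pi D(y)$. Each is at squared distance

$$V(y)=\|D(y)\|^2-\|\Pi D(y)\|^2\tag{1.20}$$

from that mean. Note that $mV(y)$ is a nonnegative integer, and that $V(y)$ is the squared distance from $D(y)$ to the invariant vectors.

We maintain a string $y$ with $\|D(y)\|\le\rho+1$ and $V(y)\le\rho^2$. By Equation 1.19, it satisfies $\|\Pi D(y)\|^2\le C/m<1$. Start with $y=y^0$ and repeat the following steps.

1. If $\|D(y)\|^2<2$, answer yes.
2. Run the algorithm on the $m$ images of $y$, stopping it if it exceeds its time bound.
3. If it returns $y'$ with $\|D(y')-\Pi D(y)\|^2<V(y)$, replace $y$ by $y'$. Otherwise, answer no.

When a replacement is made, the triangle inequality gives $\|D(y')\|\le\rho+1$. Since $\Pi D(y)$ is invariant,

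$$V(y')\le\|D(y')-\Pi D(y)\|^2<V(y).\tag{1.21}$$

Thus both bounds are maintained, and there are at most $m\rho^2$ replacements. The strings retained have length at most $\|z\|_1+(\rho+1)^2$, so the procedure runs in polynomial time.

If there is no exact cover, the answer cannot be yes. If there is one, consider any execution of step 2. We have $V(y)\ge2-C/m\ge1$, and $\Phi(y^*)=z$ is at squared distance $\|\Pi D(y)\|^2\le C/m$ from the mean. The promise holds, so the algorithm succeeds and the answer cannot be no. ■

For a contiguous kernel and $m>4C$, Proposition 1 finds an optimal string under the same promise. For a gapped kernel, even a slight improvement over the training outputs is intractable.

**Corollary 11** *For every gapped kernel and each fixed $m\ge2C$, the minimum of $F$ cannot be approximated by a string within the factor $2-2C/m$ in polynomial time, unless $\mathrm P=\mathrm{NP}$. Under the same assumption, $2$ is the best constant ratio when $m$ is unrestricted.*

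**Proof** Under the promise 1.18, such an approximation satisfies $F(y)\le2(1-C/m)(1+C/m)V<2V$. By Equation 1.17, it solves the task of Theorem 10. ■

### 1.5.3 Strings Read without Wrapping Around

**Theorem 12** *For every gapped kernel, Theorem 8 holds with $\Phi^\circ$ in place of $\Phi$. Moreover, for every $\varepsilon\in(0,1)$ there is an $m$ such that a mean string of $m$ strings under $\Phi^\circ$ cannot be approximated within $2-\varepsilon$ in polynomial time, unless $\mathrm P=\mathrm{NP}$.*

**Proof** Let $\alpha=O(1)$ bound $\|\Phi(y)-\Phi^\circ(y)\|_1$. In Proposition 7(b), cut each of the $\kappa$ cyclic strings in the middle of a hub run of layer $0$ before interleaving them. The first and last $r$ letters of $y^*$ are then known in advance, and so is the vector $v=\Phi(y^*)-\Phi^\circ(y^*)$. Replace $z$ by $z-v$. Positive instances keep an exact pre-image, and the lower bound for negative instances decreases by at most $2\alpha$.

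For the second statement, put $V_0=2(\alpha+1)^2/\varepsilon$ and repeat the proof of Theorem 10 with $D(y)=\Phi^\circ(y)-z$, for the original invariant $z$. Choose $k$ to be a multiple of $\kappa$ with $k/C_1-1-\alpha\ge V_0+1$. Take $\rho=C_1k+\alpha$ and $m>(\rho+1)^4$, and use the threshold $V_0+1$ in step 1.

A negative instance never passes step 1. For a positive instance, each sample in step 2 has variance $V\ge V_0$, and $F(y^*)\le V+(\alpha+1)^2$. Since $(2-\varepsilon)(V+(\alpha+1)^2)<2V$, the approximation algorithm returns a string accepted in step 3. The rest of the proof is unchanged. ■

## 1.6 Comparison with Other Results

### 1.6.1 String Reconstruction

Khalife et al. (2024) prove that it is NP-hard to decide whether a string has given co-occurrence counts, for each fixed window of length at least three. Their directed weighted problem is the exact pre-image problem for $\Phi^\circ$ with one class of shapes $\{0,1\},\dots,\{0,r\}$. Theorem 12 extends this to every gapped kernel and strengthens it to a linear gap. They also treat undirected and unweighted variants, which we do not.

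Kapun and Tsarev (2013) prove hardness for paired De Bruijn graphs. In their problem the gap is part of the input and multiplicities are not prescribed. Giguère et al. (2014) study the maximization of predictors based on the normalized Generic String kernel and conjecture that it is NP-hard. That is a different problem, which our results do not settle. We know of no earlier classification of local kernels by pre-image complexity, and no earlier tight ratio for their mean strings.

### 1.6.2 Tables with Prescribed Marginals

Atserias and Kolaitis (2021), building on Irving and Jerrum (1994), classify the problem of finding a multiset of tuples with prescribed marginals. For a fixed schema, it is polynomial when the schema is acyclic and NP-complete otherwise. Corollary 9 can be viewed as a counterpart for strings. Here the windows overlap, different shapes may share a count, and the solution must form a single string.

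Several ingredients of the construction are classical. Rectangles are the basic moves on two-way tables (Diaconis and Sturmfels, 1998). The cancellation over $\beta$ is a parity device related to the Tseitin-type constructions used by Atserias and Kolaitis. Exchanging continuations at a common context underlies the transformations of Ukkonen (1992). The connectivity argument for rigid factors is the one behind the periodicity lemma of Fine and Wilf (1965).

What yields the factor $2$ is the arrangement of the tracks around $m$ layers. It gives the target $m$-fold symmetry while keeping a known string at a distance independent of $m$. This is what permits the descent in Theorem 10, whose reduction is adaptive and does not use the PCP theorem.

## 1.7 Conclusion

For fixed local kernels on cyclic strings over unbounded alphabets, and unless $\mathrm P=\mathrm{NP}$, the Euler circuit method covers all cases in which exact pre-images are tractable. For gapped kernels, efficient decoders must incur linear error on some exact predictions, and returning a training output achieves the best possible constant ratio for the mean string.

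These are worst-case bounds. They are compatible with efficient reconstruction of random strings from gapped patterns (Preparata and Upfal, 2000). They also leave out normalized kernels and subsequence kernels of unbounded span. It would be interesting to know whether the factor $2$ is optimal for the latter.
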